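\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SNR}{\textnormal{SNR}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On Nonregular Multipath Fading Channels at High SNR: Echoes Can Halve the Pre-Loglog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-SNR capacity of discrete-time noncoherent fading channels with finitely many paths is considered. Koch and Lapidoth proved that when the path gains have finite entropy rates, the capacity pre-loglog is $1$, as it is for a single path. Here the entropy-rate assumption is removed. It is shown that, for any stationary path gains of finite variance, the capacity is at least that of the first path alone at signal-to-noise ratio $\exp\sqrt{\log\SNR}$, less a constant. Echoes therefore cost at most half of the pre-loglog. It is further shown that they can cost this much. Suppose that the gains are independent and Gaussian with bounded spectral densities, that the first path has a symmetric unimodal density and by itself has pre-loglog $K$ (as a limit), and that every other density dominates a positive multiple of the first. Then, with two or more paths, the pre-loglog is exactly $\max\{1,K/2\}$, whatever the delays.
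\end{abstract}

\section{Introduction}
We ask how much capacity a fading channel loses to its echoes when the signal-to-noise ratio (SNR) is high and the terminals know only the law of the fading.

A fading process is called \emph{regular} if its differential entropy rate is finite. Lapidoth and Moser \cite{LM} showed that the capacity of a regular flat-fading channel is $\log\log\SNR+O(1)$. Its \emph{pre-loglog}, the coefficient of $\log\log\SNR$, is thus $1$. Koch and Lapidoth \cite{KL08} proved that the pre-loglog remains $1$ for any finite number of independent regular paths. The journal version \cite{KL10} also treats infinitely many paths, again under regularity.

Without regularity, flat fading is richer. Lapidoth \cite{L05a} related the high-SNR capacity of Gaussian flat fading to a noisy prediction error and found growth rates between $\log\log\SNR$ and $\log\SNR$. In particular, a sufficiently deep null in the Doppler spectrum yields any prescribed pre-loglog $K>1$; see \cite{L05a,Koch}. For channels that are also frequency selective there are lower bounds aimed at SNRs of practical interest \cite{DMB}, but we know of no earlier determination of a pre-loglog in the nonregular case.

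In this paper we show that echoes can reduce the pre-loglog by at most a factor of two, and we determine the pre-loglog exactly for a class of Gaussian channels in which this factor is attained. To state the results we first need the model.

\subsection{Channel Model}
The time-$k$ output corresponding to the complex inputs $x_1,x_2,\ldots$ is
\begin{equation}
Y_k=\sum_{\ell\in\cL}H_k^{(\ell)}x_{k-\ell}+Z_k,\qquad k=1,2,\ldots,\label{eq:channel}
\end{equation}
where $x_k=0$ for $k\le0$. The set of delays $\cL\subseteq\{0,\ldots,L\}$ contains $0$, and $L$ is finite. The noise $\{Z_k\}$ is independent and identically distributed (IID), circularly-symmetric Gaussian, and of unit variance. Each $\{H_k^{(\ell)}\}$ is a zero-mean stationary process of variance $\alpha_\ell\in(0,\infty)$. These processes, the noise, and the input are independent. This is the model of \cite{KL08} without its condition on the entropy rates.

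We call the paths $\ell\neq0$ \emph{echoes}. Deleting them gives the \emph{flat channel}, whose output we denote by $Y_k^\flat$.

\subsection{Channel Capacity}
Write $X_1^n$ for $X_1,\ldots,X_n$. As in \cite{KL10}, the capacity in nats is
\begin{equation}
C(\SNR)\triangleq\liminf_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n),\label{eq:cap}
\end{equation}
the supremum being over input laws with $\frac1n\sum_k\E|X_k|^2\le\SNR$. All our results also hold if $\limsup$ is used in \eqref{eq:cap}. Like those of \cite{KL08}, they concern this information capacity. The capacity of the flat channel is denoted by $C^\flat$. The pre-loglog is
\begin{equation}
\Lambda\triangleq\limsup_{\SNR\to\infty}\frac{C(\SNR)}{\log\log\SNR},
\end{equation}
and $\Lambda^\flat$ is defined from $C^\flat$ in the same way.

\subsection{Main Results}
The first result holds for every fading law.

\begin{theorem}\label{thm:lower}
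For the channel \eqref{eq:channel}, as $\SNR\to\infty$,
\begin{equation}
C(\SNR)\ge C^\flat\Big(e^{\sqrt{\log\SNR}}\Big)-O(1).
\end{equation}
In particular, $\Lambda\ge\Lambda^\flat/2$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sub:direct}.
\end{IEEEproof}

The second result shows that the factor $1/2$ cannot be improved. We regard spectral densities as functions of period $1$, and we assume the following.
\begin{enumerate}
\item[(A1)] Each $\{H_k^{(\ell)}\}$ is a circularly-symmetric Gaussian process with a bounded spectral density $f_\ell$.
\item[(A2)] For some $\lambda_0$, the function $\lambda\mapsto f_0(\lambda_0+\lambda)$ is even and is nondecreasing on $[0,1/2]$.
\item[(A3)] For some $\beta>0$, we have $f_\ell\ge\beta f_0$ for all $\ell\in\cL$.
\end{enumerate}
With $\lambda_0=1/2$, (A2) describes a symmetric low-pass Doppler spectrum. Assumption (A3) holds, for example, if all paths have the same Doppler spectrum up to scale, or if the echoes are white.

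\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and $|\cL|\ge2$. Suppose that $C^\flat(\SNR)/\log\log\SNR$ tends to a finite limit $K$. Then
\begin{equation}
\Lambda=\lim_{\SNR\to\infty}\frac{C(\SNR)}{\log\log\SNR}=\max\Big\{1,\frac K2\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sub:converse} and~\ref{sub:direct}.
\end{IEEEproof}

For example, let every path have a spectral density proportional to
\begin{equation}
g_c(\lambda)=e^{-c/|\lambda|},\qquad 0<|\lambda|\le1/2,\label{eq:example}
\end{equation}
where $c>0$. These paths are nonregular, and Lemma~\ref{lem:flat} below gives $K=1+2c$. A single echo, however weak, lowers the pre-loglog to $\max\{1,\frac12+c\}$, and further echoes do not lower it again. In this family the conclusion $\Lambda=1$ of \cite{KL08} thus extends to $c\le1/2$ and no further, whereas the equality $\Lambda=\Lambda^\flat$ fails for every $c>0$.

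Assumption (A2) cannot be omitted from Theorem~\ref{thm:main}, as the next result shows when $M$ is large.

\begin{proposition}\label{prop:comb}
Assume (A1) with $f_0(\lambda)=g_c(M\lambda)$ for an integer $M>L$. Then $C^\flat(\SNR)/\log\log\SNR$ tends to $K=1+2c$, and $\Lambda\ge(1-L/M)K$.
\end{proposition}
\begin{IEEEproof}
See Section~\ref{sub:direct}.
\end{IEEEproof}

\section{Proofs}
Section~\ref{sub:prelim} collects some bounds that are used in both directions. Section~\ref{sub:converse} proves the upper bound in Theorem~\ref{thm:main}, which is the main part of the work. Section~\ref{sub:direct} proves all the lower bounds.

We write $P$ for $\SNR$, and $X,Y$ for $X_1^n,Y_1^n$. Constants in $O(\cdot)$ depend only on the channel law, and $u\asymp v$ means that $u=O(v)$ and $v=O(u)$. Integrals without limits are over $[-1/2,1/2]$. For a finite sequence $B$ we put $\hat B(\lambda)=\sum_jB_je^{2\pi\ii j\lambda}$, and $T_m(F)$ is the $m\times m$ Toeplitz matrix with symbol $F$.

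\subsection{Preliminaries}\label{sub:prelim}
We begin by comparing two observations of the same input.

\begin{lemma}\label{lem:compare}
Let $W_k=F_k+Z_k$ for $k$ in a finite set, where the $Z_k$ are IID unit-variance circularly-symmetric Gaussian and independent of $(X,F,W')$. If each $W''_k$ is a function of $W'$, then
\[
I(X;W)\le I(X;W')+\sum_k\big(1+2\log\E|W_k-W''_k|\big).
\]
\end{lemma}
\begin{IEEEproof}
We have $I(X;W)\le I(X;W')+I(X;W|W')$, and the last term is at most $\sum_k\big(h(W_k-W''_k)-\log\pi e\big)$. Every complex random variable $\xi$ satisfies $h(\xi)\le\log\big(\pi e^2(\E|\xi|)^2/2\big)$, the maximizing density being exponential in $|\xi|$.
\end{IEEEproof}

\begin{lemma}\label{lem:peak}
For every input $X$ of average power at most $P$ there is an input $X'$ with $|X'_k|^2\le P^2$ whose output $Y'$ satisfies $I(X;Y)\le I(X';Y')+O(n)$.
\end{lemma}
\begin{IEEEproof}
Let $X'_k=X_k$ if $|X_k|\le P$, and $X'_k=0$ otherwise. Generate $Y'$ with the same path gains as $Y$ and with independent noise. Then $I(X;Y')=I(X';Y')$, and
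\[
\E|Y_k-Y'_k|\le2+\sum_\ell\sqrt{\alpha_\ell}\,\E|X_{k-\ell}|^2/P.
\]
The average of the right-hand side over $k$ is $O(1)$. Now apply Lemma~\ref{lem:compare} and Jensen's inequality.
\end{IEEEproof}

For the rest of this subsection assume (A1) and (A3); a single path is allowed. Decrease $\beta$ until $\beta\le1$ and $f\triangleq\beta f_0\le1$, and define
\begin{equation}
G(t)\triangleq\int\min\Big\{\log\frac1{f(\lambda)},\,t\Big\}\dd\lambda,\qquad t\ge0.
\end{equation}
We may write $H^{(\ell)}=U^{(\ell)}+V^{(\ell)}$ with independent Gaussian summands of spectral densities $f$ and $f_\ell-f$. Let $V$ denote the collection of all the $V^{(\ell)}$.

Put $N=\lceil2\log P\rceil$, which we take to be large. By Lemma~\ref{lem:peak}, in proving upper bounds we may assume that $|x_k|^2\le e^N$. For such an input $x$ let
\[
S_k^2=1+\sum_{\ell\in\cL}|x_{k-\ell}|^2,\qquad s_k=\lfloor\log S_k\rfloor\in\{0,\ldots,N\}.
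\]
Since $V$ is independent of $X$, every finite-valued function $Q$ of $X$ satisfies
\begin{equation}
I(X;Y)\le I(X;Y|V)\le H(Q)+h(Y|V,Q)-h(Y|V,X).\label{eq:genie}
\end{equation}
If $Q$ determines $s_k$, then for each of its values $Q_0$ the Gaussian maximum-entropy bound gives
\begin{equation}
h(Y_k|V,Q=Q_0)\le2s_k+O(1).\label{eq:trivial}
\end{equation}

We next distribute the last term of \eqref{eq:genie} over time. With $a\in\mathbb C^n$ associate the sequences $B_j^{\ell}=a_jx_{j-\ell}$, $1\le j\le n$, and put
\begin{align}
\cE_t(a)&=(1+e^t)\|a\|_2^2+\sum_{\ell\in\cL}\int|\hat B^\ell|^2(1+e^tf)\dd\lambda,\\
\kappa_k(t)&=\max\big\{|a_k|^2S_k^2:\cE_t(a)\le1\big\},\qquad \gamma_k=\int_0^\infty\kappa_k(t)\dd t.
\end{align}
These quantities depend on $x$, and $\kappa_k$ is nonincreasing in $t$. It is an analog of the reciprocal Christoffel function in the theory of orthogonal polynomials.

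\begin{lemma}\label{lem:gain}
We have
\begin{equation}
h(Y|V,X=x)\ge\sum_{k=1}^n(2s_k-\gamma_k).\label{eq:gain}
\end{equation}
Moreover,
\begin{equation}
\int_0^t\kappa_k(u)\dd u\le G(t)+\log2,\qquad\int_N^\infty\kappa_k(u)\dd u\le L+2.\label{eq:kappa}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $b_j=a_jS_j$. Given $V$ and $X=x$, the variance of $\sum_ja_jY_j$ is
\[
\|a\|_2^2+\sum_\ell\int|\hat B^\ell|^2f\dd\lambda=b^\dagger\mathsf Rb,
\]
where $\mathsf R$ is the complex conjugate of the conditional covariance matrix of $(Y_j/S_j)_j$. Thus
\[
h(Y|V,X=x)=\sum_k\log(\pi eS_k^2)+\log\det\mathsf R.
\]
Since $\|b\|_2^2=\|a\|_2^2+\sum_\ell\|B^\ell\|_2^2$, we have $\cE_t(a)=b^\dagger(\mathsf I+e^t\mathsf R)b$. Hence $\kappa_k(t)$ is the $k$-th diagonal entry of $(\mathsf I+e^t\mathsf R)^{-1}$, and a maximizing $b$ is proportional to the $k$-th column of this matrix. For every eigenvalue $\mu$ of $\mathsf R$,
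\[
-\log\mu\le\log(1+1/\mu)=\int_0^\infty\frac{\dd t}{1+e^t\mu}.
\]
Summing over the eigenvalues gives $-\log\det\mathsf R\le\sum_k\gamma_k$, and \eqref{eq:gain} follows.

Let $\omega(t)=\int(1+e^tf)^{-1}\dd\lambda$. By the Cauchy--Schwarz inequality,
\[
|B_k^\ell|^2\le\omega(t)\int|\hat B^\ell|^2(1+e^tf)\dd\lambda.
\]
As $f\le1$, we also have $|a_k|^2\le\omega(t)(1+e^t)\|a\|_2^2$. Adding these inequalities shows that $\kappa_k\le\omega$. The first part of \eqref{eq:kappa} now follows from
\[
\int_0^t\omega(u)\dd u=\int\log\frac{1+f}{e^{-t}+f}\dd\lambda\le G(t)+\log2.
\]
The second part follows from $\kappa_k(t)\le S_k^2e^{-t}\le(L+2)e^{N-t}$.
\end{IEEEproof}

The next lemma is a version of the flat-fading results in \cite{L05a,Koch}. We include a proof of the form that we need.

\begin{lemma}\label{lem:flat}
Let the inputs to the flat channel be IID and circularly symmetric, with $\log|X_k|^2$ uniform on $[\frac12\log A,\log A]$, where $A>1$. Then
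\begin{align}
I(X_1;Y_1^\flat)&\ge\log\log A-O(1),\label{eq:flat1}\\
\liminf_{n\to\infty}\tfrac1nI(X;Y^\flat)&\ge\log\log A+G(\tfrac12\log A)-O(1).\label{eq:flat2}
\end{align}
Furthermore, $C^\flat(P)/\log\log P\to K$ if, and only if, $G(t)/\log t\to K-1$.
\end{lemma}
\begin{IEEEproof}
Conditioning on the fading and the noise gives
\[
h(Y^\flat)\ge n\big(h(X_1)+\E\log|H_1^{(0)}|^2\big),
\]
where $h(X_1)=\E\log|X_1|^2+\log(\frac\pi2\log A)$. Dividing each output by its input gives
\[
h(Y^\flat|X)\le n\,\E\log(\pi e|X_1|^2)+\log\det T_n(f_0+A^{-1/2}).
\]
For $n=1$ these bounds yield \eqref{eq:flat1}. By Szeg\H{o}'s limit theorem, the last term divided by $n$ tends to $\int\log(f_0+A^{-1/2})\dd\lambda\le\log(2/\beta)-G(\frac12\log A)$. This yields \eqref{eq:flat2}.

In the other direction, \eqref{eq:genie}, \eqref{eq:trivial}, and Lemma~\ref{lem:gain}, applied with $\cL=\{0\}$ and $Q=(s_1,\ldots,s_n)$, give $C^\flat(P)\le\log N+G(N)+O(1)$. Together with \eqref{eq:flat2} for $A=P$ and the monotonicity of $G$, this proves the last claim.
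\end{IEEEproof}

For \eqref{eq:example}, direct integration gives $G(t)=2c\log t+O(1)$, so $K=1+2c$.

\subsection{Converse}\label{sub:converse}
Assume the hypotheses of Theorem~\ref{thm:main}. Multiplying $Y_k$ by $e^{-2\pi\ii\lambda_0k}$, we may take $\lambda_0=0$. Put
\[
q=(\log N)^2.
\]
By Lemma~\ref{lem:flat},
\begin{equation}
G(t)=(K-1)\log t+o(\log N)\quad\text{uniformly for }1\le t\le N^2.\label{eq:G}
\end{equation}
In particular, $G(N)\le q$ for large $N$. Here and below, $o(\cdot)$ refers to $N\to\infty$ and is uniform in $n$ and $x$. By appending at most $N$ zero inputs, we may assume that $n$ is divisible by every power of two that does not exceed $N$.

The plan is as follows. If $\gamma_k$ is large, then the sequences $a_jx_{j-\ell}$, for a suitable $a$, all vary slowly on a long interval around $k$. Since there are at least two delays, this forces the input amplitudes to be almost monotone along arithmetic progressions, and hence cheap to describe. If the interval is much longer than $\sqrt N$, then a far more accurate description is also cheap. That description makes the output partly predictable without knowledge of $X$, which offsets part of $\gamma_k$ in \eqref{eq:genie}.

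\subsubsection{A partition of the time axis}
Let $m_k$ be the largest power of two $m\in[2,N/q^3]$ for which
\begin{equation}
\kappa_k(q^3m)\ge\frac1{q^4m},\label{eq:deep}
\end{equation}
and let $m_k=1$ if there is none. Suppose that $2q^3m_k\le t\le N$, and let $m$ be the largest power of two with $q^3m\le t$. This $m$ violates \eqref{eq:deep}, so $\kappa_k(t)\le\kappa_k(q^3m)\le2/(qt)$. Integrating, and using \eqref{eq:kappa} for the other values of $t$, we obtain $\gamma_k\le G(2q^3m_k)+O(1)$.

For each $k$ take the dyadic interval $\{im_k+1,\ldots,(i+1)m_k\}$ that contains $k$. The maximal ones among these intervals partition $\{1,\ldots,n\}$, and we call them \emph{blocks}. If $J$ is a block of length $m$, then $m_j\le m$ for all $j\in J$, with equality for at least one $j$. Thus, by \eqref{eq:G},
\begin{equation}
\gamma_j\le(K-1)\log m+o(\log N),\qquad j\in J.\label{eq:blockgain}
\end{equation}

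The next lemma uses Bernstein's inequality to control a nearly bandlimited sequence on a short interval, in the spirit of \cite{Kov}.

\begin{lemma}\label{lem:witness}
Let $J$ be a block of length $m\ge2$, and put $t=q^3m$ and $w=q/t$. There are $a\in\mathbb C^n$ and $\ell_1\in\cL$ such that, with
\[
\Phi_\ell(z)\triangleq\int_{-w}^w\hat B^\ell(\nu)e^{-2\pi\ii z\nu}\dd\nu,
\]
the following hold for all $\ell\in\cL$ and $j\in J$:
\begin{gather}
\int_{-w}^w|\hat B^\ell(\nu)|\dd\nu\le2q,\qquad|a_j|\le e^{-t/5},\qquad|B_j^\ell-\Phi_\ell(j)|\le e^{-t/5},\label{eq:w1}\\
|a_j|\asymp e^{-s_j},\qquad|B_j^\ell|\le2,\qquad|B_j^{\ell_1}|\asymp1.\label{eq:w2}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Let $k$ be the first element of $J$ with $m_k=m$. Take the maximizer of $\kappa_k(t)$ found in Lemma~\ref{lem:gain} and scale it so that $a_kS_k=1$. By \eqref{eq:deep}, $\cE_t(a)\le qt$. Consequently
\[
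|a_j|\le\sqrt{qt}\,e^{-t/2},\qquad\int_{-w}^w|\hat B^\ell|\dd\nu\le\sqrt{2w\,qt}\le2q.
\]
If $|\lambda|\le1/2$ and $f(\lambda)<e^{-t/2}$, then (A2) gives $|\lambda|t\le G(t/2)\le q$, that is, $|\lambda|\le w$. Hence
\[
|B_j^\ell-\Phi_\ell(j)|^2\le\int_{w<|\lambda|\le1/2}|\hat B^\ell|^2\dd\lambda\le e^{t/2}\int|\hat B^\ell|^2f\dd\lambda\le qt\,e^{-t/2}.
\]
Since $t\ge q^3$ is large, \eqref{eq:w1} follows.

On the real line, the derivatives of $\Phi_\ell$ satisfy
\begin{equation}
|\Phi_\ell^{(i)}(z)|\le2q(2\pi w)^i.\label{eq:bernstein}
\end{equation}
As $wm=q^{-2}$, the function $\Phi_\ell$ varies by at most $4\pi/q$ on $J$. Therefore $B_j^\ell=B_k^\ell+o(1)$ on $J$, and
\[
|a_j|^2S_j^2=|a_j|^2+\sum_\ell|B_j^\ell|^2=1+o(1).
\]
Choosing $\ell_1$ as the smallest delay that maximizes $|B_k^\ell|$ gives \eqref{eq:w2}.
\end{IEEEproof}

From now on, $a$, $B^\ell$, $\Phi_\ell$, and $\ell_1$ denote the objects that this lemma attaches to the block under discussion. They are measurable functions of $x$.

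\subsubsection{Describing the amplitudes}
This is where we use $|\cL|\ge2$. Let $J$ be a block of length $m\ge2$, let $\ell_2$ be the smallest delay other than $\ell_1$, and put $d=\ell_2-\ell_1$. If $j$ and $j+d$ lie in $J$, then $B_j^{\ell_1}$ and $B_{j+d}^{\ell_2}$ contain the same input symbol $x_{j-\ell_1}$. So
\begin{equation}
\frac{a_{j+d}}{a_j}=\frac{B_{j+d}^{\ell_2}}{B_j^{\ell_1}},\qquad\text{and by \eqref{eq:w2}}\qquad|B_{j+d}^{\ell_2}|\asymp e^{s_j-s_{j+d}}.\label{eq:recursion}
\end{equation}
Since $|B_{j+d}^{\ell_2}|\le2$, there is a positive integer $c_1=O(1)$ such that
\begin{equation}
s_{j+d}\ge s_j-c_1.\label{eq:monotone}
\end{equation}

Split $J$ into at most $L$ maximal progressions $j_1,j_2,\ldots$ of step $d$, which we call \emph{chains}. Along a chain, the integers $s_{j_i}+(c_1+1)i$ are strictly increasing and lie in $\{1,\ldots,N+(c_1+1)m\}$. Given $\ell_1$, the sequence $(s_j)_{j\in J}$ is thus determined by an $m$-element subset of $L$ disjoint copies of this set. Because $m\le N$, the logarithm of the number of possibilities for $\ell_1$ and $(s_j)_{j\in J}$ is at most
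\begin{equation}
\log(L+1)+\log\binom{L(N+(c_1+1)m)}{m}\le m\log\frac Nm+O(m).\label{eq:count}
\end{equation}
The right-hand side is also a valid bound for $m=1$, where $s_j$ takes at most $N+1$ values.

\subsubsection{Describing long blocks}
Call a block \emph{long} if $m\ge q\sqrt N$. For a long block put
\[
r=\lceil\sqrt N\rceil,\qquad D=m/\sqrt N,\qquad\epsilon=e^{-D}.
\]
Then $q\le D\le\sqrt N/q^3$. In particular, $\epsilon$ is smaller than any fixed power of $1/N$ when $N$ is large.

Call $j$ a \emph{jump} if $j,j+d\in J$ and $s_{j+d}-s_j>r$. Along a chain, the numbers $s_{j+d}-s_j+c_1$ are nonnegative by \eqref{eq:monotone}, and their sum is at most $N+c_1m$. There are therefore $O(N/r)=O(r)$ jumps.

Since $t\ge q^4\sqrt N$, we have $e^{-t/5}\le e^{-3r}$. By \eqref{eq:bernstein}, the Taylor polynomial of $\Phi_\ell$ of degree $3r-1$ about a point of $J$ approximates $\Phi_\ell$ on $J$ to within
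\[
2q(2\pi/q^2)^{3r}/(3r)!\le e^{-3r}.
\]
Hence $(B_j^\ell)_{j\in J}$ is within $2e^{-3r}$, in the maximum norm, of a polynomial of degree less than $3r$. Now consider the vectors
\begin{equation}
(B_j^\ell)_{j\in J}\quad(\ell\in\cL)\qquad\text{and}\qquad\big(e^{s_{j+d}-s_j}B_{j+d}^{\ell_2}\big)_{j,\,j+d\in J,\ j\text{ not a jump}}.\label{eq:vectors}
\end{equation}
By \eqref{eq:w2} and \eqref{eq:recursion}, each has maximum norm $O(1)$. Each lies within $2e^{-2r}\le\epsilon/4$ of a complex subspace of dimension at most $3r$ that is determined by $J$, $\ell_1$, and $(s_j)_{j\in J}$. By comparison of volumes, a ball of radius $O(1)$ in such a subspace can be covered by $(O(1)/\epsilon)^{6r}$ balls of radius $\epsilon/4$. We can therefore partition the possible values of each vector in \eqref{eq:vectors} into $e^{O(rD)}=e^{O(m)}$ cells of diameter at most $\epsilon$.

We now choose the function $Q$ in \eqref{eq:genie}. It consists of
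\begin{enumerate}
\item[(i)] the partition into blocks;
\item[(ii)] all the $s_j$, and the delay $\ell_1$ of each block of length at least $2$;
\item[(iii)] for each long block, the cells that contain the vectors \eqref{eq:vectors};
\item[(iv)] for each long block, and each $j$ that begins a chain or for which $j-d$ is a jump, the number $e^{s_j}a_j$ rounded to a grid of mesh $\epsilon$.
\end{enumerate}
Item (i) takes at most $2^n$ values. Item (iv) lists $O(r)$ numbers of modulus $\asymp1$ per long block, so it too takes $e^{O(m)}$ values per block. With \eqref{eq:count} we obtain
\begin{equation}
H(Q)\le\E\Big[\sum_J|J|\log\frac N{|J|}\Big]+O(n).\label{eq:HQ}
\end{equation}

\subsubsection{The output entropy in a long block}
We shall use the following form of the strong Szeg\H{o} theorem. If $\psi$ is real, periodic, and Lipschitz, with Fourier coefficients $\psi_i$, then for every $m$
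\begin{equation}
\log\det T_m(e^{-\psi})+m\int\psi\dd\lambda\le\sum_{i\ge1}i|\psi_i|^2.\label{eq:szego}
\end{equation}
Indeed, the theorem \cite{Simon} states that the left-hand side tends to the right-hand side as $m\to\infty$. The left-hand side is nondecreasing in $m$, because the ratio of successive determinants is a finite-past prediction error, which is at least the infinite-past error $\exp(-\int\psi\dd\lambda)$.

\begin{lemma}\label{lem:long}
Let $Q_0$ be a value of $Q$, and let $J$ be one of its long blocks, of length $m$. Then
\[
h\big((Y_j)_{j\in J}\,\big|\,V,Q=Q_0\big)\le\sum_{j\in J}2s_j-mG(D)+O(m\log q).
\]
\end{lemma}
\begin{IEEEproof}
Fix one input with description $Q_0$, and mark the objects attached to it with a tilde. Let $x$ be any input with the same description. At the positions listed in (iv) we have $\tilde a_j/a_j=1+O(\epsilon)$. If $j,j+d\in J$ and $j$ is not a jump, then \eqref{eq:recursion} and (iii) give
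\[
\frac{\tilde a_{j+d}}{a_{j+d}}=\frac{\tilde a_j}{a_j}\cdot\frac{\tilde B_{j+d}^{\ell_2}}{B_{j+d}^{\ell_2}}\cdot\frac{B_j^{\ell_1}}{\tilde B_j^{\ell_1}}=\frac{\tilde a_j}{a_j}\big(1+O(\epsilon)\big),
\]
because the entries of \eqref{eq:vectors} that occur here have modulus $\asymp1$. Hence $\tilde a_j/a_j=1+O(m\epsilon)$ throughout $J$. It follows that $\tilde a_jx_{j-\ell}$ is within $O(m\epsilon)$ of $B_j^\ell$, and therefore also of $\tilde B_j^\ell$ and of $\Phi_\ell(j)$. Moreover, $|\tilde a_j|\le\epsilon$ by \eqref{eq:w1}.

Define
\[
W_j=\tilde a_jY_j-\sum_\ell\tilde B_j^\ell V_j^{(\ell)},\qquad j\in J.
\]
The coefficients in this definition depend only on $Q_0$, and $|\tilde a_j|\asymp e^{-s_j}$. It thus suffices to prove that
\begin{equation}
h(W|Q=Q_0)\le-mG(D)+O(m\log q).\label{eq:hW}
\end{equation}
By the preceding paragraph, given $X=x$,
\begin{equation}
W_j=\sum_\ell\Phi_\ell(j)U_j^{(\ell)}+\xi_j,\qquad\sum_{j\in J}\E|\xi_j|^2=O(m^3\epsilon^2)\le e^{-D}.\label{eq:W}
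\end{equation}

We bound the covariance of $W$ by a Toeplitz matrix that does not depend on $x$. Let $\varphi(\lambda)=\min\{\log(1/f(\lambda)),D\}$ on $[0,1/2]$ and $\varphi=0$ on $(1/2,\infty)$. By (A2), $\varphi$ is nonincreasing. With $\langle\lambda\rangle$ denoting the distance from $\lambda$ to the nearest integer, put
\[
\psi(\lambda)=\frac1{2w}\int_{-w}^w\varphi\big(\langle\lambda+\nu\rangle+2w\big)\dd\nu.
\]
This function is Lipschitz and satisfies $\psi(\lambda)\le\varphi(\langle\lambda\rangle+w)$. Therefore
\begin{equation}
e^{-\psi(\lambda)}\ge\max\{f(\lambda+\nu),e^{-D}\},\qquad|\nu|\le w.\label{eq:psi1}
\end{equation}
Also, $\psi$ is the moving average, over a window of length $2w$, of a function whose total variation over a period is at most $2D$. Thus $|\psi_i|\le(D/i)\min\{1,1/(iw)\}$ for $i\ge1$. Since $1/w=q^2m\le N$, we obtain
\begin{equation}
\sum_{i\ge1}i|\psi_i|^2=O(D^2\log N)=O(m),\qquad\int\psi\dd\lambda\ge G(D)-4wD\ge G(D)-1.\label{eq:psi2}
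\end{equation}

Let $v=(v_j)_{j\in J}$ be any complex vector. Minkowski's integral inequality, the definition of $\Phi_\ell$, and \eqref{eq:w1} give
\[
\E\Big|\sum_jv_j\Phi_\ell(j)U_j^{(\ell)}\Big|^2\le4q^2\sup_{|\nu|\le w}\int|\hat v(\lambda)|^2f(\lambda+\nu)\dd\lambda.
\]
Together with \eqref{eq:W} and \eqref{eq:psi1}, this yields
\[
\E\Big[\Big|\sum_jv_jW_j\Big|^2\,\Big|\,X=x\Big]\le O(q^2)\int|\hat v|^2e^{-\psi}\dd\lambda.
\]
The same bound holds after averaging over $x$ given $Q=Q_0$. By the Gaussian maximum-entropy bound,
\[
h(W|Q=Q_0)\le O(m\log q)+\log\det T_m(e^{-\psi}).
\]
Now \eqref{eq:hW} follows from \eqref{eq:szego} and \eqref{eq:psi2}.
\end{IEEEproof}

\subsubsection{Combining the bounds}
For each $Q_0$, we bound $h(Y|V,Q=Q_0)$ by the sum of the entropies of the blocks, using Lemma~\ref{lem:long} for long blocks and \eqref{eq:trivial} for the others. We insert this in \eqref{eq:genie}, along with \eqref{eq:gain}, \eqref{eq:blockgain}, and \eqref{eq:HQ}. The terms $2s_j$ cancel. Evaluating $G(D)$ by \eqref{eq:G}, we find that
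\[
I(X;Y)\le\E\Big[\sum_J|J|\,\theta(|J|)\Big]+n\,o(\log N),
\]
where
\[
\theta(m)=\log\frac Nm+(K-1)\cdot\begin{cases}\log m,&m<q\sqrt N,\\ \log\sqrt N,&m\ge q\sqrt N.\end{cases}
\]
In the first case, $\theta(m)=\log N+(K-2)\log m$ with $0\le\log m\le\frac12\log N+\log q$. In the second case, $\theta(m)\le\frac K2\log N$. In both cases,
\[
\theta(m)\le\max\{1,K/2\}\log N+o(\log N).
\]
The block lengths add up to $n$, and $\log N=\log\log P+O(1)$. We conclude that
\begin{equation}
\Lambda\le\max\{1,K/2\}.\label{eq:upper}
\end{equation}

\subsection{Direct Part}\label{sub:direct}
We use frames of increasing powers separated by $L$ zeros. This signaling is taken from \cite{KL08}, where it is based on the power chains of \cite{L05b}. The new step is to let the frames carry an arbitrary input for the flat channel and to bound the mutual information over all frames jointly, so that the memory of the fading is retained.

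Fix a positive integer $\tau$ and $A\ge1$ with $A^\tau\le P$. Let $\bar X$ be any input with $|\bar X_k|^2\le A$. Divide time into frames of length $\tau+L$, and let $\cD\subseteq\{1,\ldots,n\}$ consist of the first $\tau$ positions of every frame. At most $nL/\tau$ positions lie outside $\cD$. We send
\[
X_k=\begin{cases}A^{(\nu-1)/2}\bar X_k,&\text{if $k\in\cD$ is the $\nu$-th position of its frame},\\0,&\text{if }k\notin\cD.\end{cases}
\]
Then $|X_k|^2\le P$ and $I(X;Y)=I(\bar X;Y)$.

Let $Y^\flat$ be the response of the flat channel to $\bar X$, generated with the same $\{H_k^{(0)}\}$ and with independent noise. If $k\in\cD$ is the $\nu$-th position of its frame, then $|X_{k-\ell}|^2\le A^{\nu-1}$ for $1\le\ell\le L$. Hence
\[
\E\big|Y_k^\flat-A^{-(\nu-1)/2}Y_k\big|\le2+\sum_{\ell\ne0}\sqrt{\alpha_\ell}.
\]
For $k\notin\cD$ we estimate $Y_k^\flat$ by zero and use $\E|Y_k^\flat|\le\sqrt{1+\alpha_0A}$. Applying Lemma~\ref{lem:compare} first to the positions in $\cD$ and then to all positions, we obtain
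\begin{align}
I(X;Y)&\ge I\big(\bar X;(Y_k^\flat)_{k\in\cD}\big)-O(n),\label{eq:sim1}\\
I(X;Y)&\ge I(\bar X;Y^\flat)-\frac{nL}\tau\log(1+\alpha_0A)-O(n).\label{eq:sim2}
\end{align}
The constants depend neither on $\tau$ nor on $A$.

\subsubsection{Theorem~\ref{thm:lower}}
Put $\rho=\sqrt{\log P}$, $\tau=\lfloor\rho/2\rfloor$, and $A=e^{2\rho}$. Then $A^\tau\le P$, and the middle term on the right-hand side of \eqref{eq:sim2} is $O(n)$. By Lemma~\ref{lem:peak}, any input of average power $e^\rho$ for the flat channel can be replaced, at a loss of $O(n)$, by an input $\bar X$ with $|\bar X_k|^2\le A$. Thus $C(P)\ge C^\flat(e^\rho)-O(1)$. The statement about the pre-loglog follows from $\log\log e^\rho=\frac12\log\log P$.

\subsubsection{Theorem~\ref{thm:main}}
By Theorem~\ref{thm:lower}, the lower limit of $C(P)/\log\log P$ is at least $K/2$. To see that it is also at least $1$, we argue as in \cite{KL08}. Fix $\tau$, put $A=P^{1/\tau}$, and let $\bar X$ be the IID input of Lemma~\ref{lem:flat}. By the independence of the inputs and \eqref{eq:flat1},
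\[
I\big(\bar X;(Y_k^\flat)_{k\in\cD}\big)\ge\sum_{k\in\cD}I(\bar X_k;Y_k^\flat)\ge|\cD|\big(\log\log A-O(1)\big).
\]
By \eqref{eq:sim1}, the lower limit is at least $\tau/(\tau+L)$, and $\tau$ is arbitrary. Together with \eqref{eq:upper}, this proves the theorem.

\subsubsection{Proposition~\ref{prop:comb}}
The densities $g_c(M\lambda)$ and $g_c(\lambda)$ give the same function $G$, so the first claim follows from Lemma~\ref{lem:flat}. The autocovariance of $\{H_k^{(0)}\}$ vanishes at lags that are not multiples of $M$. Its restrictions to the residue classes modulo $M$ are therefore independent Gaussian processes, each of spectral density $g_c$.

Take $\tau=M-L$, $A=P^{1/\tau}$, and the IID input of Lemma~\ref{lem:flat}. Then $\cD$ consists of $M-L$ residue classes, and the mutual information on the right-hand side of \eqref{eq:sim1} is the sum of their contributions. By \eqref{eq:flat2}, each class contributes at least $(K-o(1))\log\log P$ per symbol as $n\to\infty$. Hence $\Lambda\ge(1-L/M)K$.

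\section{Conclusion}
We studied noncoherent fading channels with finitely many paths whose gains need not be regular. For every stationary fading law of finite variance, the echoes leave at least half of the pre-loglog of the first path. For Gaussian gains satisfying (A1)--(A3), any nonempty set of echoes turns a flat-fading pre-loglog $K$ into $\max\{1,K/2\}$.

Within this class, the value $1$ found by Koch and Lapidoth persists exactly for $K\le2$, and the pre-loglog equals that of flat fading only for $K=1$. The number of echoes remains immaterial once there is at least one. For spectra with several nulls, Proposition~\ref{prop:comb} shows that the pre-loglog is not determined by $K$ alone, and we have not found its exact value.

\end{document}
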